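\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\nw}[1]{\|#1\|_\omega}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\QE}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{\bf Safe Zeroth-Order Trajectory Optimization of Uniformly Stabilizable and Detectable Plants with a Horizon-Free Number of Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal control of an unknown, possibly unstable, nonlinear plant that can be run repeatedly from the same initial state and must satisfy unknown constraints in every run. The state need not be measured. We assume a strictly feasible initial trajectory, together with smoothness and uniform stabilizability and detectability along feasible trajectories, quantified by a known constant $\kappa$. Our method, SZO-FR, redesigns an output feedback from data at each iteration and certifies its experiments through quadratic bounds on the closed loop. With $p$ inputs, it finds an $\eta$-stationary trajectory for the time-averaged cost in $\tilde O(p/\eta^2)$ experiments, all of them safe. For a given $\kappa$ and initial cost gap, the bound is independent of the horizon, the state dimension and the number of constraints. Under hidden convexity, $\tilde O(p/\epsilon)$ experiments give a globally $\epsilon$-optimal trajectory. These results hold without disturbances or, if a controller stabilizing the initial trajectory is given, under adversarial disturbances of size up to about $\eta^2/p$. In contrast, on a scalar family satisfying these assumptions, every safe method restricted to open-loop experiments needs a number of them exponential in the horizon.
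\end{abstract}

\section{Introduction}
Batch processes, machine tools and robots often repeat a task for which one safe way of operating is known but an accurate model is not. The goal of safe learning control \cite{brunke} is to improve this operation through trials that never violate a constraint. As trials are expensive, the central question is how many are needed.

Safe zeroth-order methods treat the cost and the constraints as black boxes. They rely on Gaussian processes \cite{sui}, log barriers \cite{usmanova}, duality \cite{levy} or, in the SZO-QQ method of Guo et al. \cite{guo}, quadratic local approximations. Guo et al. prove convergence for convex problems and then apply SZO-QQ to the input sequence of an unstable nonlinear plant over six time steps. Their later analysis \cite{guo2} gives $O(d/\eta^2)$ samples for an $\eta$-KKT point of a non-convex problem in $d$ variables. For $p$ inputs and horizon $T$, however, $d=pT$, and the smoothness constants hidden in this bound can grow exponentially with $T$.

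Model-based methods use the dynamic structure. Constrained iterative learning control \cite{liao} starts from a model with a known error bound. Safe exploration methods \cite{koller,actsafe,wendl} start from a calibrated statistical model of the state dynamics, and the available sample bounds depend on the horizon and on the complexity of learning that model. The closest work to ours is by Pfrommer et al. \cite{pfrommer}, who alternate between estimating local linear models and updating a feedback policy. They reach a stationary point with a number of trials polynomial in the horizon and the state dimension. They use state measurements and a controllability condition, and they have no constraints.

\textit{Contributions:} We show that safe learning need not pay for the horizon or for the state dimension. We assume that the plant can be reset, that a strictly feasible trajectory is available, and that the plant is smooth, uniformly stabilizable and uniformly detectable with a known constant. We obtain:
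\begin{enumerate}
\item local feasible sets whose curvature is independent of $T$, and a convex procedure that renews a stabilizing output feedback from $\tilde O(p)$ experiments without identifying the state;
\item an algorithm that is safe in every experiment and reaches $\eta$-stationarity for the time-averaged cost in $\tilde O(p/\eta^2)$ experiments, or global accuracy $\epsilon$ in $\tilde O(p/\epsilon)$ experiments under hidden convexity. Small disturbances are allowed if an initial stabilizing controller is given (Theorems \ref{thm:main} and \ref{thm:opt});
\item a lower bound of $2^{T/4-6}-1$ experiments for every safe open-loop method, even a randomized one that observes the state exactly (Theorem \ref{thm:lower}).
\end{enumerate}
To our knowledge, no earlier safe learning guarantee for unstable nonlinear plants is free of both the horizon and the state dimension.

Several ingredients are classical. Hauser \cite{hauser} parametrizes trajectories by feedback, and Lee et al. \cite{lee} alternate closed-loop identification with cautious redesign. We also use coprime factorizations \cite{vidyasagar}, grouped finite differences \cite{cpr} and the direction-finding problem of Topkis and Veinott \cite{topkis}.

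\textit{Notations:} We write $|\cdot|$ for the Euclidean or spectral norm, $e_l$ for the $l$-th basis vector and $\mathbb Z_i^j=\{i,\ldots,j\}$. For a signal $a=(a_0,\ldots,a_{T-1})$, let $\|a\|=\max_t|a_t|$. The Euclidean norm of a whole signal and its induced norm are denoted by $\|\cdot\|_2$. A block matrix $X=(X_{ts})$ is \emph{causal} if $X_{ts}=0$ for $s>t$. The symbol $\tilde O$ omits logarithms.

\section{Problem Formulation}
An \emph{experiment} is one run, for $t\in\mathbb Z_0^{T-1}$, of the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{t+1}&=F_t(x_t,u_t)+d_{t+1},\qquad x_0=\bar x+d_0,\\
\tilde y_t&=H_t(x_t)+d'_t,
\end{aligned}
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $\tilde y_t\in\mathbb R^q$. The input $u_t$ may depend on $\tilde y_0,\ldots,\tilde y_t$. After the run, one obtains readings $\tilde f_{t,i}$ of the scalars $f_{t,i}(x_t,u_t)$, $i\in\mathbb Z_0^m$. Each $d_t$, each $d'_t$ and each reading error has norm at most $\delta\ge0$ and is otherwise arbitrary. The maps $F_t,H_t,f_{t,i}$, the state $\bar x$ and the dimension $n$ are unknown.

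A \emph{trajectory} is a disturbance-free solution $\zeta$ of \eqref{eq:plant}, with $\zeta_t=(x_t,u_t)$. We consider the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{\text{trajectories }\zeta}\quad&J(\zeta):=\frac1T\sum_{t}f_{t,0}(\zeta_t)\\
\text{subject to}\quad&f_{t,i}(\zeta_t)\le0,\quad t\in\mathbb Z_0^{T-1},\ i\in\mathbb Z_1^m,
\end{aligned}
\end{equation}
whose infimum is $J^*$. An experiment is \emph{safe} if the states and inputs that actually occur satisfy all constraints. A number $\kappa\ge2$ is known for which the following assumptions hold.

\begin{assumption}\label{ass:smooth}
For every feasible trajectory $\zeta$, the derivatives of $F_t$, $H_t$ and each $f_{t,i}$ are bounded by $\kappa$ and are $\kappa$-Lipschitz on the closed unit ball around $\zeta_t$.
\end{assumption}

Let $[A_t\ B_t]$ and $C_t$ be the Jacobians of $F_t$ and $H_t$ along $\zeta$.

\begin{assumption}\label{ass:stab}
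Along every feasible trajectory there are matrices $K_t,G_t$ of norm at most $\kappa$ such that
\[
|E_{t-1}\cdots E_s|\le\kappa e^{-(t-s)/\kappa},\qquad s<t,
\]
both for $E_r=A_r+B_rK_r$ and for $E_r=A_r+G_rC_r$.
\end{assumption}

\begin{remark}
This is uniform stabilizability and detectability \cite{anderson}. The gains are unknown and may differ from one trajectory to another. Controllability and observability are not required. The example in \cite[Sec.~V-B]{guo} has $B_t=C_t=I$ and box constraints. It satisfies both assumptions, with $K_t=G_t=-A_t$ and the same $\kappa$ for every horizon.
\end{remark}

Let $w(\zeta)_t=(u_t,H_t(x_t))$, and let $\tilde w_t=(u_t,\tilde y_t)$ be its measured version. A \emph{controller} is a causal matrix $Z$ whose diagonal blocks have the form $[I_p\ \ *]$. The \emph{policy} $(Z,b)$ applies at time $t$ the unique input for which $(Z\tilde w)_t=b_t$. With $F_{-1}:=\bar x$, define
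\[
\cF_Z(\zeta)_t:=\big(x_t-F_{t-1}(\zeta_{t-1}),\ (Zw(\zeta))_t\big).
\]
By forward recursion, $\cF_Z$ is a bijection. The \emph{nominal trajectory} of the policy solves $\cF_Z(\zeta)=(0,b)$.

The Jacobian of $\cF_Z$ maps $\xi=(\xi^x,\xi^u)$ to $(\cD\xi,ZW\xi)$, where $(W\xi)_t=(\xi^u_t,C_t\xi^x_t)$, $(\cD\xi)_0=\xi^x_0$ and
\[
(\cD\xi)_{t+1}=\xi^x_{t+1}-A_t\xi^x_t-B_t\xi^u_t .
\]
Its inverse $S$ is causal and describes the linearized closed loop. We call $\xi$ a \emph{tangent} if $\cD\xi=0$.

\begin{assumption}\label{ass:init}
A trajectory $\zeta^0$ satisfies $f_{t,i}(\zeta^0_t)\le-\gamma$ for all $t$ and $i\ge1$, with $\gamma>0$ known, and $J(\zeta^0)-J^*\le\Delta<\infty$. Moreover, one of the following holds:
\begin{itemize}
\item[(a)] $\delta=0$ and the input sequence of $\zeta^0$ is known;
\item[(b)] a policy $(Z,b)$ with nominal trajectory $\zeta^0$ is known, and $|Z_{ts}|,|S_{ts}|\le\kappa e^{-(t-s)/\kappa}$ at $\zeta^0$.
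\end{itemize}
\end{assumption}

Case (a) is the information available in \cite{guo}. In case (b), the plant already runs under a controller that stabilizes the current trajectory, though it may fail on better ones.

\begin{definition}
For a feasible trajectory $\zeta$, let $\theta(\zeta)$ be the largest $\theta$ for which some tangent $\xi$ with $\|\xi\|\le1$ satisfies
\begin{equation}\label{eq:theta}
\nabla J(\zeta)^\top\xi\le-\theta,\quad
f_{t,i}(\zeta_t)+\nabla f_{t,i}(\zeta_t)^\top\xi_t\le-\theta
\end{equation}
for all $t$ and $i\ge1$. We call $\zeta$ \emph{$\eta$-stationary} if $\theta(\zeta)\le\eta$.
\end{definition}

This is an approximate Fritz John condition. Theorem \ref{thm:opt} relates it to KKT points and to global optimality. Since $\zeta$ is feasible, \eqref{eq:theta} remains true when $\xi$ and $\theta$ are multiplied by the same factor in $[0,1]$.

\section{The Proposed Zeroth-Order Algorithm}
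Set $\omega=\kappa^{-12}/600$ and, for causal $X$, let
\[
\nw X:=\max_t\sum_{s\le t}e^{\omega(t-s)}|X_{ts}| .
\]
This norm is submultiplicative, and
\begin{equation}\label{eq:norms}
\|Xa\|\le\nw X\|a\|,\qquad\|X\|_2\le2\nw X/\omega .
\end{equation}
The second bound follows by summing over block diagonals. We say that $Z$ has \emph{gain} $\Gamma$ at $\zeta$ if $\nw Z\le\Gamma$ and $\nw S\le\Gamma$.

\subsection{Local feasible set construction}
The linear responses to a change $v$ of $b$ are
\[
\Psi v:=WS(0,v),\quad(X_iv)_t:=\nabla f_{t,i}(\zeta_t)^\top(S(0,v))_t .
\]
We have $Z\Psi=I$. If $Z$ has gain $\Gamma$, then $\nw\Psi,\nw{X_i}\le\kappa\Gamma$.

\begin{theorem}\label{thm:local}
Under Assumption \ref{ass:smooth}, let $(Z,b)$ have a feasible nominal trajectory $\zeta$, at which $Z$ has gain $\Gamma\ge1$. There is $c_1\ge1$, a polynomial in $\kappa$ and $\Gamma$ alone, with the following property. If $\|v\|,\delta\le1/c_1$, the realization $\zeta'$ of any experiment with $(Z,b+v)$ satisfies
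\begin{align*}
\|w(\zeta')-w(\zeta)-\Psi v\|&\le c_1(\|v\|^2+\delta),\\
|f_{t,i}(\zeta'_t)-f_{t,i}(\zeta_t)-(X_iv)_t|&\le c_1(\|v\|^2+\delta).
\end{align*}
The same bounds hold for the readings.
\end{theorem}

The proof is in Appendix \ref{app:local}. In particular, such an experiment is safe whenever
\[
f_{t,i}(\zeta_t)+(X_iv)_t+c_1(\|v\|^2+\delta)\le0\quad\text{for all }t,\ i\ge1 .
\]
This is a closed-loop counterpart of the local feasible set of \cite[Thm.~1]{guo}. Its curvature is independent of $T$, and it uses the maximum norm, so all stages can move at once.

The responses can also be estimated at all stages at once. For an integer $h\ge1$, $j\in\mathbb Z_0^{h-1}$ and $l\in\mathbb Z_1^p$, let $v^{jl}_t=e_l$ if $t\equiv j\pmod h$ and $v^{jl}_t=0$ otherwise. Run the $1+ph$ policies
\begin{equation}\label{eq:probes}
(Z,b)\quad\text{and}\quad(Z,b+\nu v^{jl}).
\end{equation}
Let $X$ be one of $\Psi,X_0,\ldots,X_m$. For $0\le t-s<h$, take the corresponding readings at time $t$ in experiment $(s\bmod h,\,l)$ and in the unperturbed experiment. Their difference, divided by $\nu$, is column $l$ of $\hat X_{ts}$. All other blocks of $\hat X$ are zero.

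\begin{lemma}\label{lem:probe}
In the setting of Theorem \ref{thm:local}, let $0<\nu\le1/c_1$, $\delta\le\nu^2$ and $c_2=3c_1+2\kappa\Gamma$. Then
\[
\max_t\sum_s|\hat X_{ts}-X_{ts}|\le c_2h\sqrt p\,(\nu+e^{-\omega h}).
\]
\end{lemma}
\textbf{Proof.} By Theorem \ref{thm:local}, column $l$ of $\hat X_{ts}$ is within $3c_1\nu$ of $\sum_{k\ge0}X_{t,s-kh}e_l$. The terms with $k\ge1$ sum to at most $\kappa\Gamma e^{-\omega h}$ in norm. The error of a block is at most $\sqrt p$ times the largest error of its columns. Each row has at most $h$ estimated blocks, and the omitted blocks contribute at most $\kappa\Gamma e^{-\omega h}$.\QE

\subsection{Controller redesign}
As the trajectory moves, the current controller may cease to stabilize it. The replacement must have a gain bound that does not deteriorate from one redesign to the next. We therefore first extract from $\hat\Psi$ an object that depends only on the plant, namely its minimum-energy responses.

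For an integer $h_0$, let $I_s=\{t\in\mathbb Z_0^{T-1}:s\le t<s+h_0\}$ and $\hat V_s=(\hat\Psi_{tr})_{t,r\in I_s}$. Project the first block column of $\hat V_s$ onto the orthogonal complement of its remaining columns. The result, extended by zero outside $I_s$, is block column $s$ of a causal matrix $\hat\Phi$. The new controller is any causal solution of the convex feasibility problem
\begin{equation}\label{eq:design}
Z^+_{tt}=[I_p\ \ 0],\quad\nw{Z^+}\le c_0,\quad\nw{Z^+\hat\Phi-I}\le\tfrac14 .
\end{equation}

\begin{theorem}\label{thm:design}
Under Assumptions \ref{ass:smooth} and \ref{ass:stab}, there are numbers $c_0$, $h_0$, $1/\epsilon_0$ and $\Gamma\ge3\kappa^2$, depending only on $\kappa$ and polynomially bounded in it, with the following property. Let $\zeta$ be feasible, and let $\Psi$ be the response at $\zeta$ of any controller with $\nw Z\le\Gamma$. If $\hat\Psi$ is causal and
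\[
|\hat\Psi_{ts}-\Psi_{ts}|\le\epsilon_0\quad\text{for }0\le t-s<h_0,
\]
then \eqref{eq:design} is feasible and every solution has gain $\Gamma/2$ at $\zeta$.
\end{theorem}

The proof is in Appendix \ref{app:design}. The old controller need not be stabilizing. From now on, $\Gamma$ is the number given by Theorem \ref{thm:design}, so $c_1$ and $c_2$ depend only on $\kappa$.

\subsection{The proposed algorithm}
Given $\eta$, set
\begin{equation}\label{eq:param}
\mu=\frac{\eta}{5\kappa\Gamma},\qquad\alpha=\frac{\mu}{c_3},\qquad\nu=\frac{\alpha}{2c_2h\sqrt p}.
\end{equation}
Here $c_3$ is a polynomial in $\kappa$, fixed in the proof of Theorem \ref{thm:main}, and $h$ is the smallest integer $h\ge h_0$ with $e^{-\omega h}\le\nu$.

Algorithm \ref{alg} starts from a policy with nominal trajectory $\zeta^0$ and gain $\Gamma$. In case (b) the given policy qualifies, because its gain is at most $3\kappa^2$. In case (a), Lemma \ref{lem:start} in Appendix \ref{app:start} constructs one from $1+ph_0$ safe experiments.

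\begin{algorithm}[htbp]
\caption{Safe Zeroth-Order Optimization with Feedback Redesign (SZO-FR)}\label{alg}
\textbf{Input:} $\kappa$, $\eta$, initial policy $(Z,b)$\\
\textbf{Output:} a policy
\begin{algorithmic}[1]
\Loop
\State Run the experiments \eqref{eq:probes} and form $\hat\Psi,\hat X_0,\ldots,\hat X_m$.
\State Let $\tilde w,\tilde f$ be the readings of the unperturbed run.
\State Maximize $\hat\theta$ over $(\hat\theta,v)$ subject to $\|v\|\le1$ and
\Statex \qquad\quad $\frac1T\sum_t(\hat X_0v)_t\le-\hat\theta$,
\Statex \qquad\quad $\tilde f_{t,i}+(\hat X_iv)_t\le-\hat\theta$ for all $t$ and $i\ge1$.
\If{$\hat\theta\le4\mu$} \Return $(Z,b)$ \EndIf
\State Solve \eqref{eq:design} for $Z^+$.
\State $b\gets Z^+(\tilde w+\alpha\hat\Psi v)$, \ $Z\gets Z^+$
\EndLoop
\end{algorithmic}
\end{algorithm}

Each iteration solves $T$ least-squares problems, one convex quadratically constrained program and one semidefinite feasibility problem. Their sizes are polynomial in $T,p,q,m$ and do not involve $n$.

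\section{Theoretical Convergence Analysis}
We first establish safety and bound the number of experiments. We then discuss the optimality of the output.

\subsection{Safety and number of experiments}
\begin{theorem}\label{thm:main}
There is $c$, a polynomial in $\kappa$ alone, with the following property. Let Assumptions \ref{ass:smooth}--\ref{ass:init} hold, let $0<\eta\le\min\{1,\gamma\}$, and suppose that
\begin{equation}\label{eq:noise}
\delta\le\frac{\eta^2}{c\,p\log^2(2p/\eta)} .
\end{equation}
Then, for every realization of the disturbances:
\begin{itemize}
\item[1.] every experiment of SZO-FR is safe;
\item[2.] the returned policy is safe and its nominal trajectory is $\eta$-stationary;
\item[3.] the number of experiments, including initialization, is at most
\[
c\,p\Big(1+\frac{\Delta}{\eta^2}\Big)\log\frac{2p}{\eta}.
\]
\end{itemize}
\end{theorem}
\textbf{Proof.} From $he^{-\omega h}\le(2/\omega)e^{-\omega h/2}$ we get $h\le\mathrm{poly}(\kappa)\log(2p/\eta)$. For large enough $c$, \eqref{eq:noise} therefore gives $\delta\le\nu^2\le\alpha^2$.

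Below, $O(\cdot)$ hides polynomials in $\kappa$ that do not depend on $c_3$. The estimates are valid once $\alpha$ is below an inverse polynomial in $\kappa$. We fix $c_3$ so large that this holds, that $\alpha\le\min\{\epsilon_0,1/c_1\}$, and that the terms $O(\alpha)$ and $O(\alpha^2)$ below are at most $\mu$ and $\alpha\mu$, respectively.

We show by induction that, at the start of each iteration, the nominal trajectory $\zeta$ satisfies
\begin{equation}\label{eq:inv}
f_{t,i}(\zeta_t)\le-\mu\ \ (i\ge1),\quad Z\text{ has gain }\Gamma\text{ at }\zeta .
\end{equation}
This holds initially, since $\mu\le\gamma$. Assume it holds now.

\emph{Safety.} By Theorem \ref{thm:local}, every constraint value in the experiments \eqref{eq:probes} is at most
\[
-\mu+\kappa\Gamma\nu+2c_1\nu^2=-\mu+O(\alpha)\le0 .
\]
The error in Lemma \ref{lem:probe} is at most $\alpha$ by \eqref{eq:param}. The readings $\tilde w,\tilde f$ are within $c_1\alpha^2$ of their nominal values.

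\emph{Stopping test.} Let $\xi$ attain $\theta(\zeta)$, and put $v'=ZW\xi/(\kappa\Gamma)$. Then $\|v'\|\le1$ and $S(0,v')=\xi/(\kappa\Gamma)$. With exact data, $v'$ would achieve the value $\theta(\zeta)/(\kappa\Gamma)$ in Line 4. The data errors change this value by $O(\alpha)$, so
\begin{equation}\label{eq:test}
\theta(\zeta)\le\kappa\Gamma(\hat\theta+\mu).
\end{equation}
If the algorithm stops, then $\theta(\zeta)\le5\kappa\Gamma\mu=\eta$.

\emph{Update.} Suppose $\hat\theta>4\mu$. By Theorem \ref{thm:design}, $Z^+$ exists and has gain $\Gamma/2$ at $\zeta$. Let $v$ be the solution in Line 4, and now put $\xi=S(0,v)$. Then $\cD\xi=0$, $W\xi=\Psi v$ and $\|\xi\|\le\Gamma$. The new nominal trajectory $\zeta^+$ satisfies
\begin{align*}
\cF_{Z^+}(\zeta^+)-\cF_{Z^+}(\zeta)
&=\big(0,Z^+(\tilde w-w(\zeta)+\alpha\hat\Psi v)\big)\\
&=\alpha(\cD\xi,Z^+W\xi)+O(\alpha^2).
\end{align*}
The leading term is the Jacobian of $\cF_{Z^+}$ applied to $\alpha\xi$. Lemma \ref{lem:ift} in Appendix \ref{app:local} shows that $\zeta^+=\zeta+\alpha\xi+O(\alpha^2)$ and that $Z^+$ has gain $\Gamma$ at $\zeta^+$. By Assumption \ref{ass:smooth} and the error bound on $\hat X_i$,
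\[
f_{t,i}(\zeta^+_t)=f_{t,i}(\zeta_t)+\alpha(\hat X_iv)_t+O(\alpha^2).
\]
The inequalities in Line 4 now give
\begin{align}
f_{t,i}(\zeta_t^+)&\le(1-\alpha)f_{t,i}(\zeta_t)-\alpha(\hat\theta-\mu)\le-\mu,\notag\\
J(\zeta^+)&\le J(\zeta)-\alpha(\hat\theta-\mu),\label{eq:descent}
\end{align}
where $i\ge1$. This proves \eqref{eq:inv} for the next iteration.

\emph{Count.} Each update lowers $J$ by at least $3\alpha\mu$ and keeps the trajectory feasible. There are therefore at most $1+\Delta/(3\alpha\mu)$ iterations, each with $1+ph$ experiments. Initialization adds at most $1+ph_0$.\QE

\begin{remark}
The power of $\eta$ in \eqref{eq:noise} cannot be improved. Take $T=p=m=1$, $F_0=H_0=0$, $f_{0,1}=-1$ and $f_{0,0}=\delta\sin(u/\sqrt\delta+\phi)$, with $0<\delta\le1$ and $\phi\in\{0,\pi/2\}$. All cost readings may equal zero, and every input has $\theta\ge\sqrt{\delta/2}$ for one of the two phases. A guarantee for both plants thus requires $\delta\le2\eta^2$.
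\end{remark}

\subsection{KKT points and global optimality}
The next two assumptions are used only to interpret stationarity. Safety does not depend on them. The first is a uniform Mangasarian--Fromovitz condition.

\begin{assumption}\label{ass:cq}
For some $\sigma\in(0,1]$, every feasible trajectory has a tangent $\xi$ with $\|\xi\|\le1$ and $f_{t,i}(\zeta_t)+\nabla f_{t,i}(\zeta_t)^\top\xi_t\le-\sigma$ for all $t$ and $i\ge1$.
\end{assumption}

The second is a trajectory form of hidden convexity \cite{hidden}.

\begin{assumption}\label{ass:hc}
For some $D\ge1$, any two feasible trajectories $\zeta,\zeta'$ admit trajectories $\zeta(\tau)$, $\tau\in[0,1]$, with $\|\zeta(\tau)-\zeta\|\le D\tau$ and
\[
g(\zeta(\tau))\le(1-\tau)g(\zeta)+\tau g(\zeta')
\]
whenever $g$ is $J$ or one of the constraint functions.
\end{assumption}

When feasible trajectories are uniformly bounded, Assumption \ref{ass:hc} covers linear plants with convex $f_{t,i}$. It also covers fully actuated nonlinear plants in which $u_t$ is a Lipschitz function of $(x_t,x_{t+1})$ and the $f_{t,i}$ are convex functions of $x_t$ alone. In both cases one interpolates the states linearly.

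\begin{theorem}\label{thm:opt}
In the setting of Theorem \ref{thm:main}, let $\zeta$ be the nominal trajectory of the returned policy.
\begin{itemize}
\item[1.] Under Assumption \ref{ass:cq}, if $\eta\le\sigma/2$, there are multipliers $\lambda_{t,i}\ge0$ and a costate $\pi$ such that, at $\zeta$,
\begin{multline*}
\frac1T\sum_t\Big(\Big|\nabla f_{t,0}+\sum_{i\ge1}\lambda_{t,i}\nabla f_{t,i}+(\cD^\top\pi)_t\Big|\\
+\sum_{i\ge1}\lambda_{t,i}|f_{t,i}|\Big)\le\frac{4\kappa\eta}{\sigma}.
\end{multline*}
\item[2.] Under Assumption \ref{ass:hc}, let $\bar D=D(1+\Delta/\gamma)$ and $\eta=\epsilon/\bar D$. Then $J(\zeta)-J^*\le\epsilon$, and the number of experiments is at most
\[
\mathrm{poly}(\kappa)\,\frac{p\bar D^2}{\epsilon}\log^2\frac{(2+\Delta)p\bar D}{\epsilon}.
\]
\end{itemize}
\end{theorem}

The proof, which uses duality and \eqref{eq:descent}, is in Appendix \ref{app:opt}.

\section{Open-Loop Control with an Unmodelled Disturbance}
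An \emph{open-loop method} fixes the whole input sequence before each experiment and finally returns an input sequence. It may be randomized, and it may use the exact state histories of all earlier experiments. This includes every zeroth-order method applied to the inputs as in \cite{guo}.

Let $T\ge14$ and $\ell=2^{(14-T)/4}$. Let $\psi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For $a\in[0,\frac12]$ and $\rho\in[0,1]$, consider the disturbance-free plant
\begin{equation}\label{eq:hard}
x_{t+1}=2x_t+u_t+\mathbf 1_{\{t\le T/2\}}\,\rho\,\ell^2\psi\Big(\frac{x_t-a}{\ell}\Big),
\end{equation}
with $x_0=0$, output $x_t$, stage cost $-x_t$ and constraints $\pm x_t-1\le0$. The initial input is zero.

Assumptions \ref{ass:smooth}, \ref{ass:stab} and \ref{ass:init}(a) hold with $\kappa=6$, $K_t=G_t=-A_t$ and $\gamma=\Delta=1$. Linear interpolation of the states gives Assumption \ref{ass:hc} with $D=10$. The tangent with $\xi^x=-x/10$ gives Assumption \ref{ass:cq} with $\sigma=1/10$. Hence SZO-FR reaches $J-J^*\le1/5$ in a number of experiments bounded by an absolute constant.

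\begin{theorem}\label{thm:lower}
Suppose an open-loop method makes at most $N$ experiments. Suppose that on each plant \eqref{eq:hard}, with probability at least $1/2$, all its experiments are safe and it returns a feasible input with $J-J^*\le1/5$. Then $N\ge2^{T/4-6}-1$.
\end{theorem}
\textbf{Proof.} Treat the returned input as one more experiment, and fix the random seed. On the reference plant $\rho=0$, let $r_k=\max_{t\le T/2}x_t$ in experiment $k$. Draw $a$ and $\rho$ independently and uniformly. As long as $r_k\le a$, the run on the drawn plant coincides with the reference run.

If $r_k\le a$ for all $k$, the output has $x_t\le1/2$ for $1\le t\le T/2$. The optimum has $x_t=1$ for all $t\ge1$. Thus $J-J^*\ge(T-1)/(4T)>1/5$, and the method fails.

Otherwise, let $k$ be the first index with $r_k>a$. The input of this experiment does not depend on $\rho$. The probability that some $r_j$ lies in $(a,a+\ell)$ is at most $2(N+1)\ell$. Outside this event, the reference state in experiment $k$ is at least $a+\ell$ at some time $t\le T/2$.

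Since $\psi$ is nonnegative and nondecreasing, all states are nondecreasing in $\rho$. In particular, $x_t\ge a+\ell$ for every $\rho$. Raising $\rho$ to $\rho'$ therefore raises $x_{t+1}$ by at least $\ell^2(\rho'-\rho)$. This difference at least doubles at each later step, so $x_{T-1}$ rises by at least
\[
2^{T/2-2}\ell^2(\rho'-\rho)=32(\rho'-\rho).
\]
Hence $|x_{T-1}|\le1$ has conditional probability at most $1/16$.

Averaging over the seed gives $\frac12\le2(N+1)\ell+\frac1{16}$, so $N+1\ge7/(32\ell)\ge2^{T/4-6}$.\QE

\section{Conclusions}
For smooth plants that are uniformly stabilizable and detectable, SZO-FR safely reaches a stationary trajectory with a number of experiments that depends on neither the horizon nor the state dimension. Feedback during the experiments is essential, since open-loop methods can need exponentially many.

The guarantee concerns the time-averaged cost and requires resets and a known $\kappa$. The powers of $\kappa$ in the proofs are large, and we have not tested the method numerically. We do not show that the factor $p/\eta^2$ is optimal. Sharper constants and learning without resets are natural next questions.

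\appendix
\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}
\begin{lemma}\label{lem:ift}
Under Assumption \ref{ass:smooth}, let $Z$ have gain $\Gamma\ge1$ at a feasible $\zeta$, and put $\bar c=4\kappa\Gamma^3(3+\Gamma)$. If $\|r\|\le1/\bar c$, the solution of $\cF_Z(\zeta')=\cF_Z(\zeta)+r$ satisfies
\[
\|\zeta'-\zeta\|\le2\Gamma\|r\|\le1,\qquad\|\zeta'-\zeta-Sr\|\le\bar c\|r\|^2 .
\]
The inverse Jacobian $S'$ at $\zeta'$ satisfies $\nw{S'}\le2\nw S$.
\end{lemma}
\textbf{Proof.} For $\|\xi\|\le1$, the Jacobians of $\cF_Z$ at $\zeta+\xi$ and at $\zeta$ differ by at most $\kappa(3+\Gamma)\|\xi\|$ in $\nw\cdot$. On the ball $\|\xi\|\le2\Gamma\|r\|$, the map
\[
\xi\mapsto Sr-S\big(\cF_Z(\zeta+\xi)-\cF_Z(\zeta)-S^{-1}\xi\big)
\]
is therefore $\frac12$-Lipschitz. It sends $0$ to a point of norm at most $\Gamma\|r\|$, so it maps the ball into itself. Its fixed point is $\zeta'-\zeta$, because $\cF_Z$ is injective. The Taylor remainder is at most $\kappa(3+\Gamma)\|\xi\|^2/2$, which gives the second bound. The bound on $S'$ follows from a Neumann series.\QE

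The experiment in Theorem \ref{thm:local} corresponds to $r=(d,\,v-Z(0,d'))$, for which $\|r-(0,v)\|\le2\Gamma\delta$. For large enough $c_1$, Lemma \ref{lem:ift} applies and gives
\[
\|\zeta'-\zeta-S(0,v)\|\le\bar c\|r\|^2+2\Gamma^2\delta,
\]
with $\|r\|^2\le2\|v\|^2+8\Gamma^2\delta$. The maps $w$ and $f_{t,i}$ have derivatives bounded by $\kappa$ and Taylor remainders at most $\kappa\|\zeta'-\zeta\|^2/2\le2\kappa\Gamma^2\|r\|^2$. The readings add at most $\delta$. Together these bounds prove the theorem.\QE

\subsection{Statement and proof of Lemma \ref{lem:lq}}
The following is a finite-horizon, quantitative form of the stability of the linear-quadratic regulator \cite{anderson}.

\begin{lemma}\label{lem:lq}
Under Assumptions \ref{ass:smooth} and \ref{ass:stab}, there is $c_0\ge\kappa$, polynomial in $\kappa$, such that every feasible trajectory admits causal matrices $R$, $\Xi$, $\Phi=W\Xi$ and $Z^\circ$ with the following properties:
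\begin{itemize}
\item $\cD R=I$, $\cD\Xi=0$, $Z^\circ\Phi=I$ and $Z^\circ_{tt}=[I_p\ \ 0]$;
\item all four have $\nw\cdot\le c_0$, and $|\Phi_{ts}|\le c_0e^{-3\omega(t-s)}$;
\item for $z\in\mathbb R^p$, the signal $(\Phi_{ts}z)_t$ has the least norm $\|\cdot\|_2$ among all $W\xi$, where $\xi$ is a tangent with $\xi^u_t=0$ for $t<s$ and $\xi^u_s=z$.
\end{itemize}
\end{lemma}
\textbf{Proof.} In this proof, $x$, $u$ and $y_t=C_tx_t$ refer to the linearized plant. Starting from $x_s=a$, minimize $\sum_{t=s}^{T-1}(|u_t|^2+|y_t|^2)$. By dynamic programming, the minimizer is a feedback $u_t=K_t^\circ x_t$ that does not depend on $s$ or $a$.

Since $\sum_{k\ge0}\kappa e^{-k/\kappa}\le2\kappa^2$, comparison with the feedback $K_t$ shows that the minimizer has $\|(u,y)\|_2\le2\sqrt2\kappa^3|a|$. In particular, $|K_s^\circ|\le3\kappa^3$. Write the dynamics as
\begin{equation}\label{eq:obs}
x_{t+1}=(A_t+G_tC_t)x_t+B_tu_t-G_ty_t .
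\end{equation}
Young's convolution inequality then gives
\[
\|x\|_2\le2\kappa^2(1+4\kappa^4)|a|\le10\kappa^6|a| .
\]
This holds from every starting time. The tails $Q_t=\sum_{r\ge t}|x_r|^2$ therefore satisfy $Q_t\le100\kappa^{12}(Q_t-Q_{t+1})$, that is, $Q_{t+1}\le(1-6\omega)Q_t$. Hence $|x_t|\le10\kappa^6e^{-3\omega(t-s)}|a|$.

Let $\Xi v$ be the tangent with $u_t=K^\circ_tx_t+v_t$. Let $Rd$ be the solution of $\cD\xi=d$ with $u_t=K_tx_t$. For any signal $(u,y)$, compute $x$ from \eqref{eq:obs} with $x_0=0$, and put $(Z^\circ(u,y))_t=u_t-K^\circ_tx_t$.

Along a tangent, \eqref{eq:obs} reproduces the state, so $Z^\circ\Phi=I$. The other identities and the minimum property hold by construction. All blocks of the four matrices are bounded by $\mathrm{poly}(\kappa)e^{-3\omega(t-s)}$, which gives the norm bounds.\QE

\subsection{Proof of Theorem \ref{thm:design}}\label{app:design}
Take $c_0$ from Lemma \ref{lem:lq}, and set
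\begin{gather*}
\Gamma=10\kappa c_0^3,\qquad\beta=2\Gamma/\omega,\\
h_0=\big\lceil3\omega^{-1}\ln(2\beta)\big\rceil,\qquad
\epsilon_0=\big(24\beta^4h_0e^{\omega h_0}\big)^{-1}.
\end{gather*}
Both $h_0$ and $1/\epsilon_0$ are polynomially bounded, since $e^{\omega h_0}\le e(2\beta)^3$. By \eqref{eq:norms}, the matrices $Z$, $Z^\circ$ and $\Phi$ have $\|\cdot\|_2\le\beta$.

Fix $s$ and a unit vector $z\in\mathbb R^p$, and let $g=(\Phi_{ts}z)_t$. Write $g_{\rm in}$ for its restriction to $I_s$ and $g_{\rm out}$ for the rest. Then $\|g\|_2\le\beta$ and $\|g_{\rm out}\|_2\le\beta e^{-3\omega h_0}$.

Let $\mathcal U$ consist of the restrictions to $I_s$ of all $W\xi$, where $\xi$ is a tangent with $\xi^u_t=0$ for $t\le s$. Let $P$ be the orthogonal projector onto $\mathcal U$. For any controller, causality shows that these tangents are exactly the $S(0,a)$ with $a_t=0$ for $t\le s$. We use this for $Z^\circ$, whose response is $\Phi$, and for $Z$.

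\emph{Truncation error.} We have $Pg_{\rm in}=(\Phi a)_{\rm in}$ for some $a$ supported on $I_s\setminus\{s\}$. Restricting $Z^\circ\Phi=I$ to $I_s$ gives $\|a\|_2\le\beta\|Pg_{\rm in}\|_2$. The minimum property implies $g\perp\Phi a$, so
\[
\|Pg_{\rm in}\|_2^2=-g_{\rm out}^\top(\Phi a)_{\rm out}
\le\beta^2\|g_{\rm out}\|_2\|Pg_{\rm in}\|_2 .
\]
Thus $g^*:=(I-P)g_{\rm in}$ satisfies
\begin{equation}\label{eq:trunc}
\|g^*-g_{\rm in}\|_2\le\beta^3e^{-3\omega h_0}.
\end{equation}

\emph{Estimation error.} Let $V=(\Psi_{tr})_{t,r\in I_s}$ and $\hat V=\hat V_s$. Let $V'$ and $\hat V'$ be these matrices without their first block columns, so that $V'$ has range $\mathcal U$. Restricting $Z\Psi=I$ to $I_s$ shows that the singular values of $V$ are at least $1/\beta$. Since $\|\hat V-V\|_2\le h_0\epsilon_0\le1/(2\beta)$, those of $\hat V$ and $\hat V'$ are at least $1/(2\beta)$.

We have $g=\Psi Zg$, and $Zg$ vanishes before time $s$ and equals $z$ at time $s$. As $Pg_{\rm in}$ lies in the range of $V'$, it follows that $g^*=Va^*$ with $a^*_s=z$. Moreover, $\|a^*\|_2\le\beta\|g^*\|_2\le\beta^2$.

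Let $\hat P$ project orthogonally onto the range of $\hat V'$. By the definition of $\hat\Phi$, the signal $\hat g=(\hat\Phi_{ts}z)_{t\in I_s}$ equals $(I-\hat P)\hat Va^*$. Therefore
\[
\hat g-g^*=(I-\hat P)(\hat V-V)a^*-\hat Pg^* .
\]
Since $V'^\top g^*=0$,
\[
\|\hat Pg^*\|_2\le2\beta\|(\hat V'-V')^\top g^*\|_2\le2\beta^2h_0\epsilon_0 .
\]
Hence $\|\hat g-g^*\|_2\le3\beta^2h_0\epsilon_0$.

Together with \eqref{eq:trunc}, this bounds every block of $\hat\Phi-\Phi$ with $t-s<h_0$. The weights of these blocks in a row sum to at most $\beta e^{\omega h_0}$. The remaining blocks contribute at most $\beta e^{-2\omega h_0}$. Thus
\[
\nw{\hat\Phi-\Phi}\le2\beta^4e^{-2\omega h_0}+3\beta^3h_0e^{\omega h_0}\epsilon_0\le\frac1{4c_0}.
\]

\emph{The new controller.} The last bound shows that $Z^\circ$ solves \eqref{eq:design}. It also shows that every solution has $\nw{Z^+\Phi-I}\le1/2$, and hence $\nw{(Z^+\Phi)^{-1}}\le2$. The solution of $\cD\xi=d$, $Z^+W\xi=a$ is
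\[
\xi=Rd+\Xi(Z^+\Phi)^{-1}(a-Z^+WRd).
\]
The inverse Jacobian therefore has norm at most $c_0+2c_0(1+\kappa c_0^2)\le\Gamma/2$. Also $\nw{Z^+}\le c_0\le\Gamma/2$.\QE

\subsection{Statement and proof of Lemma \ref{lem:start}}\label{app:start}
\begin{lemma}\label{lem:start}
Under Assumptions \ref{ass:smooth}, \ref{ass:stab} and \ref{ass:init}(a), one can compute a policy with nominal trajectory $\zeta^0$ and gain $\Gamma$ from $1+ph_0$ safe experiments.
\end{lemma}
\textbf{Proof.} Start from the open-loop controller $(Zw)_t=u_t$, with $b$ equal to the known input. Here $|S_{ts}|\le\kappa^{t-s}$, so the gain is at most $\Gamma_T=(3\kappa)^T$. Let $c_T$ be the constant of Theorem \ref{thm:local} for this gain.

Run \eqref{eq:probes} with period $h_0$, but give an impulse at time $s$ the size $\nu_s=\tau^{2T-s}$, where $0<\tau<1$. Divide by $\nu_s$ when estimating block $(t,s)$. Earlier impulses have size at most $\tau\nu_s$, and later ones do not affect the times in $I_s$. Each perturbation $v$ also satisfies $\|v\|\le\tau$ and $\|v\|^2\le\tau\nu_s$.

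For $\tau\le1/c_T$, Theorem \ref{thm:local} therefore bounds every column error, and every change in a constraint value, by $(\kappa\Gamma_T+c_T)\tau$. Choose $\tau$ so that this is also at most $\min\{\gamma,\epsilon_0/\sqrt p\}$. The experiments are then safe, and Theorem \ref{thm:design} gives a controller $Z^+$. The required policy is $(Z^+,Z^+w(\zeta^0))$.\QE

These initial probes shrink at least exponentially with $T$, which is why case (a) requires $\delta=0$. In case (b), all probe sizes are independent of $T$.

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\emph{Point 1.} By the minimax theorem, there are nonnegative weights $\bar\lambda_0,\bar\lambda_{t,i}$ with sum one such that
\begin{equation}\label{eq:dual}
\max_{\cD\xi=0,\ \|\xi\|\le1}(-g^\top\xi)+\sum_{t,\,i\ge1}\bar\lambda_{t,i}|f_{t,i}|=\theta(\zeta)\le\eta,
\end{equation}
where $g_t=\bar\lambda_0\nabla f_{t,0}/T+\sum_{i\ge1}\bar\lambda_{t,i}\nabla f_{t,i}$. By norm duality, the maximum equals $\min_{\bar\pi}\sum_t|g_t+(\cD^\top\bar\pi)_t|$.

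Inserting the tangent of Assumption \ref{ass:cq} into \eqref{eq:dual} gives $(1-\bar\lambda_0)\sigma-\bar\lambda_0\kappa\le\eta$. Hence $\bar\lambda_0\ge\sigma/(4\kappa)$. The claim follows with $(\lambda,\pi)=T(\bar\lambda,\bar\pi)/\bar\lambda_0$.

\emph{Point 2.} Let $\zeta$ be any nominal iterate, and let $E=J(\zeta)-J^*\le\Delta$. For a feasible $\zeta'$, take a limit point $\xi$ of $(\zeta(\tau)-\zeta)/\tau$ as $\tau\to0$. It is a tangent with $\|\xi\|\le D$, and
\begin{gather*}
\nabla J(\zeta)^\top\xi\le J(\zeta')-J(\zeta),\\
f_{t,i}(\zeta_t)+\nabla f_{t,i}(\zeta_t)^\top\xi_t\le f_{t,i}(\zeta'_t)\quad(i\ge1).
\end{gather*}
Combine the tangent for $\zeta'=\zeta^0$, with weight $E/(\Delta+\gamma)$, and the tangent for a nearly optimal $\zeta'$, with the remaining weight. Dividing by $D$ and letting $J(\zeta')\to J^*$ gives
\[
\theta(\zeta)\ge\frac{\gamma E}{D(\Delta+\gamma)}=\frac E{\bar D}.
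\]
At termination, therefore, $E\le\bar D\eta=\epsilon$.

In an update we have $\hat\theta>4\mu$, so $\hat\theta-\mu\ge\frac35(\hat\theta+\mu)$. By \eqref{eq:test} and \eqref{eq:descent}, the update multiplies $E$ by at most $1-3\alpha/(5\kappa\Gamma\bar D)$. An update also requires $E\ge3\alpha\mu$. The number of iterations is thus at most
\[
2+\frac{5\kappa\Gamma\bar D}{3\alpha}\ln\Big(1+\frac{\Delta}{3\alpha\mu}\Big).
\]
Multiplying by $1+ph$, adding the initialization and using \eqref{eq:param} completes the proof.\QE

\end{document}
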